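\documentclass[sigconf,nonacm,anonymous]{acmart}

\usepackage[capitalize,nameinlink]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\round}[1]{\lfloor #1 \rceil}
\newcommand{\body}{\mathcal{A}}
\newcommand{\cont}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rk}{rank}

\AtBeginDocument{\theoremstyle{acmdefinition}\newtheorem{assumption}[theorem]{Assumption}\newtheorem{remark}[theorem]{Remark}}
\crefname{assumption}{Assumption}{Assumptions}
\crefname{remark}{Remark}{Remarks}

\begin{document}

\title{The Modulus Cost of Precision for Linearly Encoded Estimates in Encrypted Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A coordinator that keeps its estimate of a fleet encrypted under CKKS spends ciphertext modulus in every control cycle. The co-design of Damera et al.\ spends about $dp$ bits on a cycle of depth $d$ at $p$ bits of precision. We determine the least cost, to leading order, among linear realizations. These store the estimate in a public linear code on a convex set of plaintexts and treat the scheme's errors as disturbances that do not depend on the plaintext. The code may change at every cycle, and the circuits may have any size at bounded degree. Suppose $B$ real entries are retained in $n$ plaintext coefficients, and each cycle has an invertible Jacobian scaled by an encrypted gain. Then $T$ cycles without a refresh need $(1-o(1))(T+1)Bp/n$ bits of modulus, when $Bp/n \gg \log(np)$ and $p \gg T\log n$. The proof follows the slopes of the lattice of moduli under two norms. A pipeline that combines two known encodings attains the bound for every fixed cycle. In this regime the modulus pays for the retained information once per cycle, and the depth of the cycle affects only the lower-order term.
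\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A cloud coordinator steers a fleet from an estimate that it cannot read. Under CKKS~\cite{ckks} the estimate is a pair of polynomials modulo an integer $Q$, and each product that updates it is followed by a division that shortens $Q$. When too little is left, the coordinator must refresh the estimate by bootstrapping. The rate at which it spends modulus therefore decides how often it runs the slowest operation of the scheme.

Damera, Charitidou, Zoulkarni and Baras~\cite{damera} design the controller and the cryptosystem together around this rate. Their closed-loop bound turns a tolerance into a precision $p$, and their design rule charges about $p$ bits for each of the $d$ levels of a cycle. The charge is the same however few entries the ciphertext holds. Their mission occupies 128 of 65\,536 entries and spends 295 bits per cycle. Two methods are known to lower such a charge. One spreads a value over several ciphertexts~\cite{tuple}, and the other moves the error into entries that need less precision~\cite{focused}. The question is where these savings end, given that the coordinator may combine them, invent other codes, and change its code from one cycle to the next.

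We answer it for \emph{linear realizations} (\cref{def:realization}). These read the estimate from the retained plaintexts by a public linear map. Their circuits have bounded degree and stay accurate on a convex set of plaintexts when the scheme's errors are held fixed. With $B$ real entries retained in $n$ coefficients, the least modulus that carries $T$ cycles with an encrypted gain satisfies
\begin{equation}
n \log Q = (1 + o(1))\,(T+1)\,B\,p ,
\label{eq:law}
\end{equation}
when $Bp/n \gg \log(np)$ and $p \gg T \log n$. Logarithms are to base two. The estimate holds $Bp$ bits, and its ciphertexts need room for that amount once for each cycle they must survive and once for decryption. The contributions are three.

\begin{enumerate}
\item A pipeline with $\log Q \le (T+1)(Bp/n + O(\log(np)))$ for every fixed cycle (\cref{sec:pipeline}). It retains the estimate in the encoding of~\cite{focused} and computes in a form of the encoding of~\cite{tuple}. Its leading term is free of the depth and proportional to the occupied fraction $B/n$.
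\item The matching lower bound, which is the main result (\cref{sec:bound}). It holds for every linear realization of a cycle whose Jacobian is invertible and scaled by an upload. It allows any rounding rule, any number of intermediate ciphertexts and a different code at every cycle.
\item The resulting limits on the refresh interval and on the ring dimension (\cref{sec:design}).
\end{enumerate}

The law is asymptotic. At the sparse mission of~\cite{damera} the term $Bp/n$ is below one bit and the lower bound says nothing. The pipeline saves modulus at a polynomial cost in operations, and we have not implemented it.

\section{Related Work}
\label{sec:related}

\paragraph{Retained state in encrypted control.} A linear controller with an integer state matrix needs no rescaling, and Kim, Shim and Han~\cite{kim} build controllers of unlimited horizon on this fact. Murguia et al.~\cite{murguia} reset the state periodically. Nonlinear controllers have been run from a window of re-encrypted inputs and outputs~\cite{hong} and from a lifted state with bootstrapping~\cite{jung}. The integrality in \cref{lem:linearize} is the constraint behind the integer state matrix, written for any circuit that rescales. The design theorem of~\cite{damera} is optimal over a library's parameters for one pipeline. Here the pipeline varies.

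\paragraph{Modulus consumption.} Cheon, Cho, Kim and Stehl\'e~\cite{tuple} split a ciphertext into a tuple of $t$ and multiply tuples at about $1/t$ of the usual consumption. The Focused CKKS of Cheon and Lee~\cite{focused} gives each slot its own precision. It shapes the error with a \emph{focal element}, a ring element that is small at the chosen slots. These two are the closest works, and both encodings in \cref{sec:pipeline} are theirs in substance. Grafting~\cite{grafting} frees the scale from the factors of the modulus. Exact schemes trade slots for plaintext size through a polynomial plaintext modulus~\cite{clpx,gbfv}. A focal element has algebraic norm at least one, which limits that particular method. We know of no earlier lower bound that covers arbitrary linear codes and circuits.

\paragraph{Geometry of numbers.} The slopes of a lattice are due to Stuhler~\cite{stuhler} and Grayson~\cite{grayson}. Comparing one lattice under norms that weight a linear map more and more is the method of the parametric geometry of numbers~\cite{schmidt}. We add a parity argument that links the lattices of consecutive cycles, and a potential that sums the losses even when the maps between them are singular.

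\section{Setting}
\label{sec:setting}

\subsection{Cycles and encrypted computation}

The coordinator retains an estimate $z \in [-1,1]^B$. Cycle $k$ replaces it by $f_k(z,y)$, where $f_k$ is polynomial in $z$. The upload $y$ collects everything the agents encrypt, including the gains, and ranges over an admissible set. In~\cite{damera}, $z$ is the formation error, and $f_k$ is a step of Heun's method followed by a constant-gain update, at depth five. The target accuracy per cycle is $\eps = 2^{-p}$ for a positive integer $p$.

Let $N \ge 2$ be a power of two, $R = \Z[X]/(X^N+1)$ and $R_\R = R \otimes \R$. The \emph{slots} of $x \in R_\R$ are its values at the $N/2$ conjugate pairs of roots of $X^N+1$, and $\norm{x}$ is their largest absolute value. This norm is submultiplicative and bounds every coefficient. Rounding the coefficients, written $\round{x}$, changes $x$ by at most $N/2$ in it. A ciphertext $(c_0,c_1)$ of modulus $Q'$ has plaintext $x \in R$ if $c_0 + c_1 s \equiv x \pmod{Q'}$. The key $s$ is ternary, and the error distribution is truncated, so that encryption errors have norm $N^{O(1)}$.

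A circuit acts on plaintexts through two kinds of gate.
\begin{itemize}
\item A \emph{linear gate} takes plaintexts $x_j$ of moduli $Q_j$ to $\sum_j \alpha_j(x_j) + e$ of modulus $Q'$. Each $\alpha_j$ is a linear map with $\alpha_j(Q_j R) \subset Q'R$.
\item A \emph{product gate} takes $x$ and $x'$ of a common modulus to $xx' + e$ of that modulus.
\end{itemize}
The gate's error $e$ is what the execution adds, and the result lies in $R$. Additions, plaintext products, rotations, key switches and rescales under any rounding rule are linear gates. The modulus raise that starts a refresh is not one.

\subsection{Formats and realizations}

We identify the plaintexts of $t$ ciphertexts with a point of $\Z^{tN}$. One integer $\kappa \ge 1$, the \emph{slack}, stands for all the constants of a realization.

\begin{definition}[Format]
\label{def:format}
A format of dimension $m = tN$ is a triple $(\Lambda, \body, \phi)$. The lattice of moduli is $\Lambda = Q_1R \oplus \dots \oplus Q_tR$, where each $Q_j$ divides $Q$. The valid plaintexts form a convex body $\body = -\body \subset \R^m$. The decoder $\phi \colon \R^m \to \R^B$ is linear. They satisfy:
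\begin{enumerate}
\item[(F1)] $\kappa^{-1}[-1,1]^B \subset \phi(\body) \subset [-1,1]^B$;
\item[(F2)] $\body \cap \Lambda = \{0\}$;
\item[(F3)] the points $v \in \body \cap \Z^m$ with $\norm{\phi v}_\infty \le \eps$ span $\R^m$.
\end{enumerate}
\end{definition}

The format thus covers the range of the estimate, does not wrap around the modulus, and tolerates integer noise in a spanning set of directions. That noise may be shaped in any way.

Take an execution of a cycle that starts from the retained plaintext $0$. Hold its gate errors and its other inputs fixed, and replace the retained plaintext by a variable $x \in \R^m$. The new retained plaintext is then a polynomial $F(x)$, which we call the \emph{frozen map} of the execution.

\begin{definition}[Linear realization]
\label{def:realization}
A linear realization of $T$ cycles consists of a circuit for each cycle and formats $(\Lambda_k, \body_k, \phi_k)$, $0 \le k \le T$. The formats have dimension at most $n$ and do not depend on the uploads. For every $k < T$ and every admissible $y$, some execution has a frozen map $F$ of degree at most $\kappa$ with
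\[
F(x) \in \kappa\,\body_{k+1}, \qquad \norm{\phi_{k+1}F(x) - f_k(\phi_k x, y)}_\infty \le \eps
\]
for all $x \in \body_k$.
\end{definition}

An analysis that treats the gate errors as bounded disturbances, with linear bounds on the plaintexts, proves this condition. The errors may be correlated, and one good execution per upload is enough. The pipeline of~\cite{damera} at scale $\Delta$ is a linear realization with $p = \log\Delta - O(\log N)$. Its body bounds every slot and its decoder averages the copies of each entry. Tuples and focused ciphertexts are also decoded linearly. The definition excludes retained data bound by nonlinear relations, such as a lifted state or a table of partial products.

\paragraph{The problem.} Given the cycles, the precision $p$ and the number $n$ of retained coefficients, find the least $Q$ that admits a linear realization of $T$ cycles. The modulus spent by the refresh itself is not counted.

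\section{The Encrypted Pipeline}
\label{sec:pipeline}

The pipeline keeps the estimate compact between cycles and spreads it over many ciphertexts during a cycle. Spreading costs about $Bp/n$ bits. Each level after that costs $O(\log(np))$ bits, and packing costs none.

\subsection{The packed format}

Let $n = tN$, and let $B/t$ be a power of two between $2$ and $N$. Put $G = n/B$. Call a slot \emph{active} if its roots satisfy $\zeta^{N/(2G)} = e^{\pm i\pi/(2G)}$, and \emph{idle} otherwise. The real and imaginary parts of the active slots of $t$ ciphertexts hold exactly $B$ entries.

\begin{lemma}[Focal element]
\label{lem:focal}
Let $\gamma = \sqrt{2G}\,2^{p/G}$. There is a nonzero $g \in R$ with $\norm{g} \le \gamma$ whose active slots are at most $\eps\gamma$ in absolute value.
\end{lemma}

An error that is a small multiple of $g$ barely touches the active slots, as in~\cite{focused}. The decoder reads these slots and divides by a scale $\Delta$. To upload $y \in R_\R$, with its idle slots zero, an agent encrypts $\round{\Delta y/g}$, and the coordinator multiplies the ciphertext by $g$.

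\subsection{Registers and the cycle}

A \emph{register} is a list of $r = p + O(\log N)$ ciphertexts with plaintexts $x_0, \dots, x_{r-1}$. It represents the value $q^{-1}\sum_j 2^{-j}x_j$ at a small scale $q = (Np)^{O(1)}$. This is a tuple~\cite{tuple} in radix two. Each ciphertext passes twice its error, negated, to the next one, so only the last error reaches the value.

A cycle has three stages. The coordinator divides each packed ciphertext by $\Delta/q$ and keeps the fractional digits in a register. It then evaluates $f_k$ on registers. Finally it packs the result by an integer combination, whose coefficients approximate $(\Delta/q)2^{-j}$ very closely on the active slots. The commands can be further outputs of the same circuit.

\begin{theorem}[The pipeline]
\label{thm:upper}
Let each cycle be a circuit of a bounded number of additions, subtractions, products and rotations, with inputs in $[-1,1]^B$. Let $n = tN$ with $B/t$ a power of two between $2$ and $N$. For all $p$ and $T$ there is a linear realization with constant slack and
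\[
\log Q \le (T+1)\Bigl(\frac{Bp}{n} + O\bigl(\log(Np)\bigr)\Bigr).
\]
The constants depend only on the number of operations and on the error distribution. Every execution is accurate to $\eps$ per cycle while the decoded estimate stays in $[-1,1]^B$. The evaluation keys have modulus $Q^2$. Given $g$, the coordinator's work is polynomial in $n$, $p$ and $T$.
\end{theorem}

The proofs of this section are in \cref{app:pipeline}. The coordinator receives ordinary encryptions of the uploads and of public multiples of $s^2$ and of the conjugates of $s$, so the security assumptions are those of CKKS. The element $g$ depends only on $N$, $G$ and $p$. It solves a shortest-vector problem in dimension $G$, and we do not claim to find it in polynomial time.

\section{Modulus Lower Bound}
\label{sec:bound}

\subsection{Assumptions}

A cycle that only adds uploads to the estimate spends no modulus. A lower bound needs a cycle that multiplies the estimate by something the formats cannot anticipate.

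\begin{assumption}[Encrypted gain]
\label{ass:gain}
Each $f_k$ has degree at most $\kappa$ in $z$. There are invertible matrices $A_k$ with $\norm{A_k^{-1}}_2 \le \kappa$ such that, for every $a \in [1 - 1/\kappa, 1]$, some admissible upload $y$ gives $D_z f_k(0,y) = aA_k$.
\end{assumption}

In~\cite{damera} the Jacobian of a cycle is the update matrix $I - K_eC$ times the Jacobian of the prediction. The first factor is invertible for a Kalman gain with nonsingular measurement covariance, and the second for a short enough period. The agents upload the update matrix encrypted, and the same circuit serves its multiples by $a$. The assumption also holds for one product with an arbitrary second operand, so it covers general-purpose multiplication routines.

\subsection{The bound}

Write $\norm{\cdot}_k$ for the norm whose unit ball is $\body_k$.

\begin{lemma}[A cycle as a map of lattices]
\label{lem:linearize}
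In a linear realization, let $f_k(\cdot,y)$ have degree at most $\kappa$ and Jacobian $D$ at $0$. The Jacobian $J$ of the frozen map at $0$ satisfies $J\Lambda_k \subset \Lambda_{k+1}$ and, for all $x$,
\[
\norm{Jx}_{k+1} \le \kappa^2\norm{x}_k, \qquad
\norm{\phi_{k+1}Jx - D\phi_k x}_\infty \le \kappa\eps\norm{x}_k .
\]
\end{lemma}

If the format does not change, one determinant gives the bound for one cycle.

\begin{proposition}[A fixed format]
\label{prop:fixed}
Let a cycle of a linear realization have the same body and decoder on both sides, and let it divide a common modulus by $q$. Suppose that some admissible upload gives $f_k$ degree at most $\kappa$ and Jacobian $I/(2q)$ at $0$. Then
\[
4\kappa^2 q + 2 \ge (2^p/\kappa)^{B/n} .
\]
\end{proposition}

This argument does not add up over cycles whose formats differ. Such cycles may postpone a rescale, merge ciphertexts or discard some, and their Jacobians need not be square or injective. The theorem covers all of these.

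\begin{theorem}[Modulus of $T$ cycles]
\label{thm:lower}
Let \cref{ass:gain} hold, let $T \ge 1$, and put $c = \log(8\kappa^3n^2)$. If $p \ge c$, every linear realization of $T$ cycles satisfies
\begin{align}
\log Q &\ge (T+1)\Bigl(\frac{B}{n}\cdot\frac{(p-c)^2}{p + (T+1)c} - c\Bigr) \label{eq:lower}\\
&\ge (T+1)\Bigl(\frac{B}{n}\bigl(p - (T+3)c\bigr) - c\Bigr). \nonumber
\end{align}
\end{theorem}

The proofs of this section are in \cref{app:lower}. The argument measures each lattice $\Lambda_k$ in two norms. The first comes from the body, and the second also weights the decoded value by $2^p$. The slopes of the lattice are larger in the second norm, by about $Bp$ in total. A cycle maps a lattice vector that is short in the first norm into the span of lattice vectors that are short in the second. This is where the range of gains is used. Each cycle therefore moves a weighted mean of the slopes down by about $Bp/n$ or more. The slopes are confined to an interval of length about $\log Q$.

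\begin{remark}[The dependence on $T$ must saturate]
\label{rem:saturation}
The term $(T+1)c$ in \cref{eq:lower} cannot be dropped. Take the cycle $z \mapsto az + y$ with an encrypted $a \in [0,1/2]$, $\norm{y}_\infty \le 1/8$ and $B = N/2$. Retain the estimate as the sum of an old and a young ciphertext. In each cycle multiply both by $a$ without rescaling, and add $y$ to the young one. After $p+1$ cycles the old one is below $\eps/2$. Discard it, call the young one old, and start a new one at zero. This is an overlapped form of the reset in~\cite{murguia}. With $a$ encrypted at scale $2^pN^{O(1)}$, no ciphertext lives beyond $2p+2$ cycles, so $\log Q = O(p(p + \log N))$ serves every $T$. For $p \ge 20c$, the theorem at $T + 1 = \lfloor p/c \rfloor$ gives $\Omega(p^2/c)$.
\end{remark}

\section{Limits of the Design Rule}
\label{sec:design}

The two theorems meet when the precision per coefficient dominates the logarithmic terms.

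\begin{corollary}[The refresh interval]
\label{cor:interval}
Consider cycles and dimensions as in \cref{thm:upper} that satisfy \cref{ass:gain}, with a sufficiently large constant slack. If $Bp/(n\log(np)) \to \infty$ and $p/(T\log n) \to \infty$, the least modulus of a linear realization satisfies \cref{eq:law}.
\end{corollary}

The rule of~\cite{damera} retains one ciphertext and spends $dp$ bits per cycle. In this regime its rate can be lowered by the factor $dN/B$, and no linear realization lowers it further. At depth five the factor is ten even when all $N/2$ entries are occupied. \Cref{tab:compare} compares the methods. When the cycle is one product of complex slots, the lower bound shows that the consumptions $p/t$ of fully packed tuples and $Bp/N$ of focal elements are optimal to leading order among linear realizations.

\begin{table}[t]
\caption{Leading term of $\log Q$ for $T$ cycles of depth $d$ on $B$ real entries. The second to fourth rows are our own accounting of the cited methods on this task.}
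\label{tab:compare}
\centering
\small
\begin{tabular}{lcc}
\toprule
Method & $n$ & $\log Q$ \\
\midrule
Ordinary rescaling~\cite{damera} & $N$ & $(Td+1)\,p$ \\
Tuples, retained~\cite{tuple} & $tN$ & $p + Tdp/t$ \\
Tuples, recombined each cycle~\cite{tuple} & $N$ & $(T+1)\,p$ \\
Focused, one entry per slot~\cite{focused} & $N$ & $(Td+1)\,2Bp/N$ \\
\Cref{thm:upper,thm:lower} & $tN$ & $(T+1)\,Bp/n$ \\
\bottomrule
\end{tabular}
\end{table}

Security ties the modulus to the ring. The standard tables are close to linear, and we model them by allowing at most $N/\chi$ bits in any modulus, for a constant $\chi$.

\begin{corollary}[The ring dimension]
\label{cor:ring}
Fix $T$, a power of two $B \ge 2$, and cycles and a slack as in \cref{cor:interval}. As $p \to \infty$, the least $N$ that admits a linear realization with one retained ciphertext lies between $1 - o(1)$ and $2\sqrt{2} + o(1)$ times $\sqrt{\chi(T+1)Bp}$.
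\end{corollary}

Ordinary rescaling needs $N \ge \chi(Td+1)p$. Focal elements alone already give growth like $\sqrt{p}$. The corollary shows that this order is necessary and that its constant does not involve the depth.

At the mission of~\cite{damera}, $N = 131\,072$, $B \le 128$ and $p \le 59$, so $Bp/n < 0.06$. The precision term thus accounts for almost none of the 295 bits spent per cycle. What can be saved there is decided by the terms in $\log N$, which our bounds do not match.

\section{Conclusion}
\label{sec:conclusion}

Among linear realizations with an encrypted gain, an estimate of $Bp$ bits retained in $n$ coefficients costs $Bp/n$ bits of modulus per cycle, to leading order at high precision. A change of code between cycles cannot lower this rate, and a deeper cycle need not raise it.

Two questions remain. One is the least logarithmic term, which governs sparse missions. The other is the cost for nonlinear formats, in which the retained plaintexts no longer form a convex set.

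\appendix
\crefalias{section}{appendix}

\section{Proofs of the Lower Bound}
\label{app:lower}

\begin{proof}[Proof of \cref{lem:linearize}]
Differentiate the frozen circuit at $0$ in a direction $v \in \Lambda_k$. We claim that the derivative on a wire of modulus $Q'$ lies in $Q'R$. This holds on the retained inputs by the choice of $v$, and the other inputs have derivative zero. A linear gate preserves the claim by definition. At a product gate the derivative is $x\dot{x}' + x'\dot{x}$. Here $x$ and $x'$ are plaintexts of the actual execution, so they lie in $R$, and the claim is preserved. Hence $Jv \in \Lambda_{k+1}$.

Bernstein's inequality gives $\abs{P'(0)} \le \kappa\max_{[-1,1]}\abs{P}$ for a real polynomial $P$ of degree at most $\kappa$. Fix $x \in \body_k$, so that $\tau x \in \body_k$ for $\abs{\tau} \le 1$. Apply the inequality to $\psi(F(\tau x))$ for every linear functional $\psi$ bounded by one on $\body_{k+1}$. This gives the first bound. Applying it to each entry of $\phi_{k+1}F(\tau x) - f_k(\tau\phi_kx,y)$ gives the second.
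\end{proof}

\begin{proof}[Proof of \cref{prop:fixed}]
By \cref{lem:linearize}, $qJ$ is an integer matrix. So $Z = 2qJ - I$ has an odd determinant, and $\abs{\det Z} \ge 1$. Let $\mathcal{S} = \{x \in \body : \norm{\phi x}_\infty \le \eps\}$. The two bounds of the lemma give $Z\body \subset (2q\kappa^2+1)\mathcal{S}$.

By (F1) there are at least $(\kappa\eps)^{-B}$ points $x_j \in \body$ whose decoded values are distinct points of a grid of spacing $2\eps$. The sets $(x_j + \mathcal{S})/2$ lie in $\body$ and have disjoint interiors. Hence $\vol\mathcal{S} \le 2^n(\kappa\eps)^B\vol\body$. Comparing volumes gives $1 \le (4q\kappa^2+2)^n(\kappa\eps)^B$.
\end{proof}

\paragraph{Slopes.} Let $\Lambda$ be a lattice of rank $m \le n$ in a Euclidean space. For a sublattice $M$, let $\vol M$ be its covolume in its own span, with $\vol\{0\} = 1$. The \emph{slopes} $\lambda_1 \le \dots \le \lambda_m$ of $\Lambda$ are the increments, at the integers, of the lower convex envelope of the points $(\rk M, \log\vol M)$. Thus
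\begin{equation}
\log\vol M \ge \lambda_1 + \dots + \lambda_{\rk M},
\label{eq:envelope}
\end{equation}
with equality for $M = \Lambda$. For $\theta \in \R$, choose $M(\theta)$ of the largest rank among the sublattices that maximize $\theta\rk M - \log\vol M$. Let $V(\theta)$ be its span. The next lemma is standard. It uses Banaszczyk's transference theorem~\cite{banaszczyk}: if every nonzero vector of the dual of a lattice of rank $r$ has length at least $\ell$, then the lattice has $r$ independent vectors of length at most $r/\ell$.

\begin{lemma}
\label{lem:slopes}
(i) The rank of $M(\theta)$ is the number of slopes at most $\theta$, and equality holds for $M(\theta)$ in \cref{eq:envelope}.
(ii) $V(\theta)$ contains every vector of $\Lambda$ of length at most $2^\theta$.
(iii) $V(\theta)$ is spanned by vectors of $\Lambda$ of length at most $n2^\theta$.
\end{lemma}

\begin{proof}
(i) The point of $M(\theta)$ is the rightmost point at which a supporting line of slope $\theta$ touches the envelope.

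(ii) Adjoining such a vector from outside $V(\theta)$ would raise the rank by one and multiply the covolume by at most $2^\theta$. That would give a maximizer of larger rank.

(iii) For a primitive vector $u$ of the dual of $M(\theta)$, the sublattice $M(\theta) \cap u^\perp$ has rank one less and covolume $\abs{u}\vol M(\theta)$. Maximality gives $\abs{u} \ge 2^{-\theta}$, and the transference theorem applies.
\end{proof}

\paragraph{Two norms.} By John's theorem each format has a Euclidean norm with $\abs{x} \le \norm{x}_k \le \sqrt{n}\,\abs{x}$. Define a second one by
\[
\abs{x}_*^2 = \abs{x}^2 + \eps^{-2}\norm{\phi_kx}_2^2 .
\]
Let $\lambda_{k,i}$ and $V_k(\theta)$ be the slopes and subspaces of $\Lambda_k$ in the first norm, and $\mu_{k,i}$ and $V_k^*(\theta)$ those in the second. Put $w_{k,i} = \mu_{k,i} - \lambda_{k,i}$.

For a subspace $V$, let $\sigma_1 \ge \dots \ge \sigma_B$ be the singular values of $\phi_k$ on $(V,\abs{\cdot})$, padded with zeros. The \emph{content} of $V$ is
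\[
\cont_k(V) = \frac12\sum_{j=1}^B \log\bigl(1 + \sigma_j^2/\eps^2\bigr).
\]
It is nonnegative and increases with $V$. Comparing Gram determinants shows that $\cont_k(V) = \log\vol_* M - \log\vol M$ for every lattice $M$ that spans $V$. In particular the content of the whole space is $S_k = \sum_i w_{k,i}$. By (F1), $B \le n$ and the singular values on the whole space lie in $[1/\kappa, n]$. Hence
\begin{equation}
B(p-c) \le S_k \le B(p+c).
\label{eq:total}
\end{equation}
Applying \cref{lem:slopes}(i) in one norm and \cref{eq:envelope} in the other gives
\begin{align}
\sum_{i:\,\lambda_{k,i} \le \theta} w_{k,i} &\le \cont_k\bigl(V_k(\theta)\bigr) \le S_k, \label{eq:first}\\
\sum_{i:\,\mu_{k,i} \le \theta} w_{k,i} &\ge \cont_k\bigl(V_k^*(\theta)\bigr) \ge 0. \label{eq:second}
\end{align}

\begin{lemma}[One cycle]
\label{lem:cycle}
Under \cref{ass:gain}, for all $k < T$ and $\theta \in \R$,
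\[
\cont_k\bigl(V_k(\theta)\bigr) \le \cont_{k+1}\bigl(V_{k+1}^*(\theta+c)\bigr) + Bc .
\]
\end{lemma}

\begin{proof}
Write $V = V_k(\theta)$, $V' = V_{k+1}^*(\theta+c)$ and $E = [1-1/\kappa,1]$. For $a \in E$ let $J_a$ be the Jacobian of \cref{lem:linearize} for an upload with $D = aA_k$. In the Euclidean norms the lemma gives
\begin{equation}
\abs{J_ax} \le \kappa^2\sqrt{n}\,\abs{x}, \quad
\norm{\phi_{k+1}J_ax - aA_k\phi_kx}_2 \le \kappa n\eps\,\abs{x}.
\label{eq:euclid}
\end{equation}

We first show that $J_1V \subset V'$. By \cref{lem:slopes}(iii) it suffices to treat $v \in \Lambda_k$ with $\abs{v} \le n2^\theta$. Let $M \subset \Lambda_{k+1}$ be the group generated by all $J_av$ with $a \in E$. For $a \in E$ put $\tilde{a} = 1 - a/(2\kappa)$, which lies in $E$, and
\[
v_a = J_av - 2\kappa\,(J_1v - J_{\tilde{a}}v) \in M .
\]
The gains cancel, because $a - 2\kappa(1-\tilde{a}) = 0$. So \cref{eq:euclid} gives $\norm{\phi_{k+1}v_a}_2 \le 5\kappa^2n\eps\abs{v}$ and $\abs{v_a} \le 5\kappa^3\sqrt{n}\,\abs{v}$. Hence $\abs{v_a}_* \le 8\kappa^3n\abs{v} \le 2^{\theta+c}$, and $v_a \in V'$ by \cref{lem:slopes}(ii).

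Now $v_a \equiv J_av$ modulo $2M$, so the $v_a$ generate $M/2M$. Choose some of them that form a basis of this vector space over $\Z/2\Z$. Their coordinates in a basis of $M$ form a square matrix of odd determinant. They therefore span the same real space as $M$, and $J_1v \in V'$.

It remains to compare the singular values $\sigma_j$ of $\phi_k$ on $V$ with the singular values $\sigma_j'$ of $\phi_{k+1}$ on $V'$. Suppose $\sigma_j \ge 2\kappa^2n\eps$. On some $j$-dimensional subspace of $V$ we have $\norm{\phi_kx}_2 \ge \sigma_j\abs{x}$. There \cref{eq:euclid} gives
\[
\norm{\phi_{k+1}J_1x}_2 \ge \frac{\sigma_j}{2\kappa}\,\abs{x} \ge \frac{\sigma_j}{2\kappa^3\sqrt{n}}\,\abs{J_1x}.
\]
The first inequality shows that $J_1$ is injective on this subspace. Its image lies in $V'$, so the minimax principle gives $\sigma_j' \ge 2^{-c}\sigma_j$. If instead $\sigma_j < 2\kappa^2n\eps$, then $1 + \sigma_j^2/\eps^2 \le 2^{2c}$. In both cases
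\[
1 + \sigma_j^2/\eps^2 \le 2^{2c}\bigl(1 + (\sigma_j')^2/\eps^2\bigr).
\]
Take logarithms and sum over $j$.
\end{proof}

\begin{proof}[Proof of \cref{thm:lower}]
We first locate the slopes. By (F2) every nonzero $v \in \Lambda_k$ has $\abs{v}_* \ge \abs{v} > n^{-1/2}$. By Minkowski's theorem a sublattice $M$ of rank $r \ge 1$ has a nonzero vector of length at most $\sqrt{r}\,(\vol M)^{1/r}$. So all slopes, in both norms, are at least $\theta_- = -\log n$. The points of (F3), multiplied by $Q$, lie in $\Lambda_k$ and span the space. Their lengths in both norms are at most $Q\sqrt{1+B} \le Qn$. By \cref{lem:slopes}(i) and (ii), all slopes are at most $\theta_+ = \log(Qn)$. Put $H = \theta_+ - \theta_-$, so that $H \le \log Q + c$.

Define the potentials
\[
X_k = \sum_i w_{k,i}(\theta_+ - \mu_{k,i}), \qquad
Y_k = \sum_i w_{k,i}(\theta_+ - \lambda_{k,i}).
\]
They are the integrals over $[\theta_-,\theta_+]$ of the left sides of \cref{eq:second} and \cref{eq:first} respectively. Hence $X_0 \ge 0$ and $Y_T \le HS_T$. By the Cauchy--Schwarz inequality,
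\begin{equation}
Y_k - X_k = \sum_i w_{k,i}^2 \ge S_k^2/n .
\label{eq:gap}
\end{equation}
\Cref{lem:cycle} with \cref{eq:first,eq:second} gives, for every $\theta$,
\[
\sum_{i:\,\lambda_{k,i} \le \theta} w_{k,i} \le \sum_{i:\,\mu_{k+1,i} \le \theta + c} w_{k+1,i} + Bc .
\]
Integrating over $[\theta_- - c, \theta_+]$ yields
\begin{equation}
Y_k \le X_{k+1} + cS_{k+1} + Bc\,(H+c).
\label{eq:step}
\end{equation}
Sum \cref{eq:gap} over $0 \le k \le T$ and telescope with \cref{eq:step}:
\[
\frac1n\sum_{k=0}^T S_k^2 \le HS_T + c\sum_{k=1}^T S_k + TBc\,(H+c).
\]
Insert \cref{eq:total} and divide by $B$. Since $T \ge 1$,
\begin{align*}
(T+1)\frac{B}{n}(p-c)^2 &\le H\bigl(p + (T+1)c\bigr) + Tc\,(p+2c) \\
&\le (H + Tc)\bigl(p + (T+1)c\bigr).
\end{align*}
With $H \le \log Q + c$ this is \cref{eq:lower}. The second form follows from $(p-c)^2 \ge (p-(T+3)c)(p+(T+1)c)$.
\end{proof}

\section{Proofs for the Pipeline and the Design Rule}
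\label{app:pipeline}

\begin{proof}[Proof of \cref{lem:focal}]
Put $Y = X^{N/(2G)}$ and consider
\[
g = g_0 + \sum_{l=1}^{G-1} g_l\,(Y^l + Y^{-l}), \qquad g_l \in \Z .
\]
Its slots take $G$ real values, those at $Y = e^{i\pi(2j+1)/(2G)}$ for $0 \le j < G$, and the active slots have $j = 0$. These values are linear forms in the $g_l$. Their matrix is a discrete cosine transform with orthogonal columns of length at most $\sqrt{2G}$. Its determinant is therefore at most $(2G)^{G/2} = (\eps\gamma)\gamma^{G-1}$ in absolute value. Minkowski's theorem on linear forms gives a nonzero integer point with the stated bounds.
\end{proof}

Since $X^N+1$ is irreducible, no slot of $g$ vanishes, and division by $g$ is defined in $R_\R$.

\begin{proof}[Proof of \cref{thm:upper}]
\emph{Registers.} Read the plaintexts of a register as $x(u) = \sum_{j<r}x_ju^j$ in $R_\R[u]/(u^r)$, with the submultiplicative norm $\norm{x}_1 = \sum_j\norm{x_j}$. Its \emph{value} is $x(1/2)/q$ and its \emph{size} is $\norm{x}_1/q$. The size bounds the norm of the value. The element $\omega = 1 - 2u$ has the integral inverse $\sum_{j<r} 2^ju^j$.

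Call an error \emph{shaped} if it equals $\omega e$ with $\norm{e}_1 \le \nu$, and put $q = 3\nu$. The integer $\nu = (Nr)^{O(1)}$ is taken large enough for all the errors below. A shaped error has size at most one. Its value telescopes to $2^{1-r}e_{r-1}/q$, which has norm at most $2^{-r}$.

\emph{Operations.} To divide a register by an integer $q'$ that divides its modulus, replace each component $c_i(u)$ by $\omega\round{c_i/(q'\omega)}$. The plaintext and the modulus are divided by $q'$. The error is $\omega(\tau_0 + \tau_1s)$ with $\norm{\tau_i}_1 \le rN/2$, which is shaped. A constant $b \in R_\R$ is encoded as $\omega\round{qb/\omega}$, again with a shaped error.

The key for switching from $s'$ to $s$ consists of encryptions of $2^jQs'$ modulo $Q^2$ for $j < r$. Multiplied by $\omega$, it is a register with plaintext $Qs' + \omega e$, where $\norm{e}_1 \le rN^{O(1)}$. Let $c'(u)$ be the component to be switched, reduced modulo a divisor $Q'$ of $Q$, so that $\norm{c'}_1 \le rNQ$. Multiply the key by $c'$ modulo $QQ'$ and divide by $Q$. The result has plaintext $c's' + \omega c'e/Q$ plus a rounding error, and the total error is shaped. This provides the automorphisms of $R$ and relinearization.

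A product of registers is their tensor product modulo $u^r$, relinearized and divided by $q$. If the sizes of the factors are $\rho$ and $\rho'$, the result has size at most $\rho\rho' + 2$. Its value differs from the product of the values by at most $2^{-r}(\rho\rho' + 2)$, the first term being the truncation at $u^r$.

\emph{The cycle.} Let $\Delta = qW$ for an integer $W$ fixed below. The body $\body$ consists of the plaintexts that decode into $[-1,1]^B$ and whose idle slots are at most $\Delta$ in absolute value. Regard a packed ciphertext with plaintext $x$ as a register that is constant in $u$, and divide it by $W$. The value is $x/\Delta$ up to $2^{-r}$, and the size is $O(1)$.

The real part of an active slot is obtained by multiplying by the constant that is $1/2$ on that slot and zero elsewhere, and summing the $N$ automorphic images. The constant $-i/2$ gives the imaginary part. Each entry now has a register of its own, and rotations of the vector only rename registers. Evaluate $f_k$ on them, at depth at most $d$. Multiply each output by the constant that is $1$ or $i$ on its slot and zero elsewhere, and add the results into $t$ registers.

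This computation has a bounded number of layers, and each sum in it has at most $N$ terms. By induction over the layers there is a $\Gamma = N^{O(1)}$, independent of $r$, $q$ and $W$, with two properties. Every size is at most $\Gamma$. If the active slots of the uploads are accurate to $\delta \le 1$, every slot of the final values is within $\Gamma(2^{-r} + \delta)$ of its exact value, which is zero on the idle slots. Choose
\[
r = p + \lceil\log 4\Gamma\rceil, \qquad W = \lceil 2N\Gamma\gamma\rceil .
\]
An upload has plaintext $\Delta y + ge$ with $\norm{e} \le \nu$. Its idle slots are below $\Delta$, and $\delta \le \eps\gamma/W \le \eps/(4\Gamma)$. The final values are therefore accurate to $\eps/2$.

\emph{Packing.} Let $b_j = g\round{W2^{-j}/g} = W2^{-j} + g\tau_j$, an element of $R$ with $\norm{\tau_j} \le N/2$. Combine the ciphertexts of a final register with the coefficients $b_j$. The modulus is unchanged, and the plaintext is
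\[
W x(1/2) + g\sum_j \tau_jx_j .
\]
The first term is $\Delta$ times the value. At a slot $\zeta$ the second is at most $\abs{g(\zeta)}N\Gamma q/2 \le \Delta\abs{g(\zeta)}/(4\gamma)$. This is at most $\eps\Delta/4$ on the active slots and $\Delta/4$ on the idle ones. The decoded result is thus within $\eps$ of $f_k$, and the idle slots are again at most $\Delta$.

\emph{The realization.} The estimates used only that $x \in \body$ and that the errors have the stated form. They hold for every execution and for its frozen map. That map has degree at most $2^d$. It takes $\body$ into a constant multiple of $\body$, because $f_k$ is bounded on the box, and the image of $x$ lies in $\body$ whenever it decodes into the box. A cycle divides the modulus by $Wq^{d+2}$, so we take
\[
Q = 4\Delta\,(Wq^{d+2})^T .
\]
Condition (F1) is immediate. Plaintexts in $\body$ have norm at most $\sqrt{2}\Delta$ and every modulus is at least $4\Delta$, which gives (F2) and correct decryption. The elements $gX^j$ in each ciphertext give (F3). Finally $\log W = Bp/n + O(\log N)$ and $\log q = O(\log(Np))$.
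\end{proof}

\begin{proof}[Proof of \cref{cor:interval,cor:ring}]
With constant slack, $c = O(\log n)$. The first corollary follows by comparing \cref{thm:upper} with the second form of \cref{thm:lower}.

For the second, let $n = N$. We may assume $N \le p$ in the lower bound, so that $c = O(\log p)$. \Cref{thm:lower} then gives
\[
N/\chi \ge (1-o(1))(T+1)Bp/N - O(\log p),
\]
which is the lower estimate. By \cref{thm:upper}, the condition $2\log Q \le N/\chi$ holds at the first power of two above $(1+o(1))\sqrt{2\chi(T+1)Bp}$. That power is at most twice this number.
\end{proof}

\end{document}
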